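# RARE-EVENT SIMULATION FROM MEMBERSHIP QUERIES: OPTIMAL MULTI-STAGE LEARNING OF CONVEX SETS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Gaussian probability of a convex rare-event set, in a fixed dimension $m\ge2$, when the set is accessible only through membership queries. Huang, Lam, and Zhao (2018) bounded the second moment of importance sampling centered at distance $d$ from the dominating point, with a penalty $e^{d^2}$. From the same information we construct an unbiased estimator whose penalty is polynomial in $d$, and whose variance decays like $n^{-(m+3)/(m+1)}$ in the expected number $n$ of queries. We then give a $k$-stage learning scheme for sets that fill at least a fraction $\alpha$ of $[0,B]^m$, $B\ge1$. For small $\alpha$ and stage budgets $n\ge C/\alpha$, its relative error is minimax optimal jointly in $n$, $\alpha$ and $B$, up to a factor depending only on $m$ and $k$. With unlimited stages and small $\alpha$, the optimal cost of relative error $\varepsilon\le1/5$ at confidence $9/10$ has order $1/\alpha+\log B+\varepsilon^{-2(m-1)/(m+3)}$. Cost counts queries, not computation.

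## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by sampling from a distribution under which the event is common. For a Gaussian input and a convex rare-event set, the classical choice moves the mean to the dominating point $a^*$, the point of the set nearest the origin (Sadowsky and Bucklew 1990). Recent proposals improve on this by also using the curvature of a smooth boundary at $a^*$ (Li et al. 2026; Wang, Katsevich, and Tong 2026). None of this information is available when the system is a black box that only reports whether an input is a failure.

Huang, Lam, and Zhao (2018), hereafter HLZ, proposed to learn an approximation $\hat a$ of $a^*$ from a uniform first stage, and to shift the mean to $\hat a$ in a second stage. Their Theorem 1 bounds the second moment of one replication by $e^{-\|a^*\|^2+d^2}$, where $d=\|\hat a-a^*\|$. They apply it to the two-stage scheme for $m=2$, under a hypothesis on the shape of the set near $a^*$. Later work certifies conservative estimates for black-box systems with monotone structure (Arief et al. 2021).

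In this paper we improve the bound of HLZ and determine the best possible error of staged learning in their model. The dimension $m\ge2$ is fixed, and convexity is the only assumption on shape. Write $\beta=2/(m+1)$.

1. For any $\hat a$, we replace the variance bound $e^{-\|a^*\|^2+d^2}/n$ by
$$C e^{-\|a^*\|^2}\min\{(1+d)^{m+1}n^{-1},\ (1+d)^{m+3}n^{-(1+\beta)}\},$$
using a different unbiased estimator (Theorem 1).

2. Suppose the set fills at least a fraction $\alpha$ of $[0,B]^m$, where $B\ge1$. Define
$$\Lambda=B^{2m}/\alpha,\qquad w_1=\Lambda/n,\qquad w_{j+1}=\max\{w_j,w_j^\beta\}/n. \tag{1}$$
With $k$ stages of $n\ge C/\alpha$ expected queries each, we attain relative error of order $\min\{1,w_k\}^{(1+\beta)/2}$ with probability $9/10$ (Theorem 2). For $\alpha$ below a constant depending on $m$, no $k$-stage procedure does better, up to a factor depending on $m$ and $k$ (Theorem 3).

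3. For the same range of $\alpha$ and unlimited stages, relative error $\varepsilon\le1/5$ at confidence $9/10$ costs $\Theta(1/\alpha+\log B+\varepsilon^{-2(m-1)/(m+3)})$ expected queries (Theorem 4).

Our scheme samples only where convexity has not yet decided the label. Its sampling density is the Gaussian density, capped at a level chosen from the data. The cap prevents an error in $\hat a$ from being amplified exponentially.

The closest result is that of Cornelissen, Apers, and Gribling (2025). They show that the volume of a convex body with known inner and outer balls costs $\varepsilon^{-2(m-1)/(m+3)}$ fully adaptive queries, up to polylogarithmic factors. They bracket the body and sample in the bracket. The exponent in Theorem 4 is theirs, and so is the use of many small boundary perturbations in its lower bound. We remove their logarithmic factors in $1/\varepsilon$, determine the cost of rarity, and find the optimal error for each number of stages. To our knowledge these three results are new. Methods with polynomial dependence on $m$, such as that of Cousins and Vempala (2013), address a different regime. We do not control how our constants depend on $m$.

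Several ingredients are borrowed. The last stage uses the hull estimator of Baldin and Reiß (2016), in the general form of Last and Molchanov (2022). The one-stage exponent $1+\beta$ for volumes is known (Gayraud 1997; Baldin and Reiß 2016). The analysis of random hulls through Macbeath regions comes from Bárány and Larman (1988). Sampling in an undecided region goes back to Cohn, Atlas, and Ladner (1994). It was used for monotone failure sets by Bousquet (2012), and related inference for convex bodies appears in Har-Peled, Jones, and Rahul (2019). Sequential designs for boundary estimation were studied by Korostelev (1999). Widening a proposal to protect against misspecification is standard (Hesterberg 1995).

Section 2 collects background and geometric estimates. Section 3 presents the procedure and its guarantees. Section 4 proves optimality.

## 2 BACKGROUND AND GEOMETRIC ESTIMATES

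Let $X\sim N(0,I_m)$ have density $\phi$, and put $\psi(x)=\|x\|^2/2$. The set $\mathcal R$ is closed and convex with nonempty interior, and $p=P(X\in\mathcal R)$. We write $|A|$ for volume, $\mathbb B$ for the unit ball, and $\|Y\|_2$ for the $L^2$ norm of a random variable. Unless stated otherwise, positive constants $C,c$ depend only on $m$, and $C_k,c_k$ only on $m$ and $k$.

### 2.1 Level Sets

Put $\psi^*=\psi(a^*)$ and
$$L(\tau)=\{\psi\le\tau\},\qquad \mathcal R_t=\mathcal R\cap L(\psi^*+t),\qquad V(t)=|\mathcal R_t|,\qquad v=p/\phi(a^*).$$
We call $v$ the effective volume. On $\mathcal R$ we have $\psi(x)-\psi^*\ge\|x-a^*\|^2/2$, so $v\le(2\pi)^{m/2}$.

If $S$ is star-shaped about $z$ and $\psi(z)<\tau\le\tau'$, then
$$|S\cap L(\tau')|\le\Big(\frac{\tau'-\psi(z)}{\tau-\psi(z)}\Big)^m|S\cap L(\tau)|. \tag{2}$$
Indeed, by convexity of $\psi$, contraction toward $z$ by the reciprocal of the fraction maps the first set into the second. Take $S=\mathcal R$ and $z=a^*$. Since $v=\int_0^\infty e^{-t}V(t)\,dt$, we obtain
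$$cv\le V(t)\le Ct^mv\qquad(t\ge1). \tag{3}$$

### 2.2 The Hull Estimator

Let $K\subset\mathcal R$ be a known compact convex set, possibly empty. Query the points of a Poisson process $\Pi$ with an integrable intensity $\lambda$ that is positive on $\mathcal R\setminus K$. The expected number of queries is $\int\lambda$. Put $K'=\operatorname{conv}(K\cup(\Pi\cap\mathcal R))$. Call $x\in\Pi\cap\mathcal R$ a *new vertex* if it lies outside the convex hull of $K$ and the other points of $\Pi\cap\mathcal R$. Define
$$Z=P(X\in K')+\sum_{\text{new vertices }x}\frac{\phi(x)}{\lambda(x)}. \tag{4}$$
The first term is the Gaussian measure of a known set, and needs no queries. The next identity is due to Baldin and Reiß (2016) and Last and Molchanov (2022). We include its short proof.

**Lemma 1 (Mean and variance)** *We have $EZ=p$ and $\operatorname{Var}Z=E\int_{\mathcal R\setminus K'}\phi^2/\lambda$.*

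*Proof.* Let $I(x,\Pi)$ indicate that $x\in\mathcal R\setminus K'$. Then
$$Z-p=\sum_{x\in\Pi}I(x,\Pi\setminus\{x\})\frac{\phi(x)}{\lambda(x)}-\int I(x,\Pi)\phi(x)\,dx .$$
The Mecke formula states that $E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int EF(x,\Pi)\lambda(x)\,dx$ for $F\ge0$, and likewise for ordered pairs of distinct points (Last and Penrose 2017). It gives $EZ=p$. After expanding the square, it also shows that $E(Z-p)^2$ equals the claimed variance plus
$$E\iint\phi(x)\phi(y)\,[I(x,\Pi)-I(x,\Pi\cup\{y\})]\,[I(y,\Pi)-I(y,\Pi\cup\{x\})]\,dx\,dy .$$
Suppose the integrand is nonzero and $x\ne y$. Then $x\notin K'$, while $x=(1-s)a+sy$ and $y=(1-t)a'+tx$ for some $a,a'\in K'$ and $s,t\in[0,1)$. Substitution gives $(1-st)x=(1-s)a+s(1-t)a'$. Hence $x\in K'$, a contradiction. ∎

### 2.3 What a Random Sample Leaves Undecided

Let $A$ be a convex body and $\Pi$ a Poisson process of constant intensity $\mu$ on $\mathbb R^m$. Put
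$$K_A=\operatorname{conv}(\Pi\cap A),\qquad O_A=\{x:\operatorname{conv}(K_A\cup\{x\})\text{ contains no point of }\Pi\setminus A\}.$$
Then $K_A\subset A\subset O_A$, and $O_A$ is star-shaped about each point of $K_A$.

**Lemma 2 (Undecided volume)** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-c\mu|A|}$ on which $|O_A|\le2|K_A|$. Moreover,*
$$\big\||A\setminus K_A|\big\|_2+\big\|1_{\mathcal E}|O_A\setminus A|\big\|_2\le C|A|^{1-\beta}\mu^{-\beta}.$$

*Proof.* The statement is affine invariant, so by John's theorem we may assume $\mathbb B\subset A\subset m\mathbb B$. For $\zeta\in\partial A$, let $\ell_\zeta$ be a linear functional with $\ell_\zeta(\zeta)=1$ and $\ell_\zeta\le1$ on $A$. Its norm is at most one.

*The event.* Fix $\delta\in(0,1/2]$ with $((1+\delta)/(1-\delta))^m\le2$, and put $\rho=\delta/8$. Take a grid of cubes of diameter $\rho$. Let $\mathcal E$ be the event that every cube meeting $2m\mathbb B$ contains a point of $\Pi$. A union bound gives the stated probability. On $\mathcal E$, every ball of radius $\rho$ centered in $2m\mathbb B$ contains a point of $\Pi$.

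The balls $(1-\rho)\zeta+\rho\mathbb B$ lie in $A$. Comparing support functions therefore gives $K_A\supset(1-2\rho)A\supset(1-\delta)A\supset\mathbb B/2$. For $x=(1+\delta)\zeta$, the set $\operatorname{conv}(K_A\cup\{x\})$ then contains the ball $(1-\delta/4)x+\rho\mathbb B$. On that ball $\ell_\zeta>1$, so $x\notin O_A$. Star-shapedness gives $O_A\subset(1+\delta)A$, and thus $|O_A|\le2|K_A|$.

*Macbeath regions.* For $y\in A$, let $S_y=\{z:y\pm z\in A\}$ and $u(y)=|S_y|=(1_A*1_A)(2y)$. We use the estimate
$$|\{y\in A:u(y)\le\epsilon\}|\le C|A|^{1-\beta}\epsilon^\beta . \tag{5}$$
It is known from Bárány and Larman (1988), and can be seen as follows. Let $A^\circ$ be the centered ball of volume $|A|$, with corresponding function $u^\circ$. Riesz's rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) gives $\int_Fu\le\int_{F^\circ}u^\circ$, where $F^\circ$ is the centered ball of volume $|F|$. Hence $\int(u-2\epsilon)_+\le\int(u^\circ-2\epsilon)_+$. The functions $u,u^\circ$ have equal integrals and vanish outside $A,A^\circ$ respectively. Therefore
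$$\epsilon\,|\{y\in A:u\le\epsilon\}|\le\int_A(2\epsilon-u)_+\le\int_{A^\circ}(2\epsilon-u^\circ)_+\le2\epsilon\,|\{y\in A^\circ:u^\circ\le2\epsilon\}|.$$
For the unit ball, $u^\circ(y)\ge c(1-\|y\|)^{(m+1)/2}$, and (5) follows by scaling. Integrating (5) gives
$$\int_Ae^{-c\mu u(y)}dy\le C|A|^{1-\beta}\mu^{-\beta}. \tag{6}$$

*The inner part.* For $y$ in the interior of $A$, we claim that
$$P\big(y+S_y/(4m)\not\subset K_A\big)\le Ce^{-c\mu u(y)}. \tag{7}$$
By John's theorem for symmetric bodies, choose coordinates in which $\mathbb B\subset S_y\subset\sqrt m\,\mathbb B$. The $2m$ balls of radius $1/(4\sqrt m)$ centered at $y\pm e_i/2$ lie in $A$, and each has volume at least $cu(y)$. If all contain a point of $\Pi$, support functions show that $K_A\supset y+\mathbb B/(4\sqrt m)\supset y+S_y/(4m)$. This proves (7). By Minkowski's inequality, $\||A\setminus K_A|\|_2\le\int_AP(y\notin K_A)^{1/2}dy$, and (6) bounds this integral.

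*The outer part.* For $x=(1+t)\zeta$ with $0<t\le1/2$, put $y=(1-t)\zeta$. If $y+S_y/(4m)\subset K_A$, then $\operatorname{conv}(K_A\cup\{x\})$ contains
$$\tfrac34x+\tfrac14\big(y+S_y/(4m)\big)=(1+t/2)\zeta+S_y/(16m).$$
Since $|\ell_\zeta|\le t$ on $S_y$, this deterministic set is disjoint from $A$. Its volume is $(16m)^{-m}u(y)$. Together with (7), this gives $P(x\in O_A)\le Ce^{-c\mu u(y)}$. The map $y\mapsto x$ is injective, with Jacobian at most $3^{m-1}$. On $\mathcal E$ we have $O_A\subset\frac32A$, so Minkowski's inequality and (6) finish the proof. ∎

## 3 MULTI-STAGE SAMPLING FOR UNKNOWN RARE-EVENT SETS

For $B\ge1$, let $\mathcal C(\alpha,B)$ be the class of compact convex sets $\mathcal R\subset D=[0,B]^m$ with $|\mathcal R|\ge\alpha B^m$. For these sets $|\mathcal R|=V(mB^2/2)$, so (3) gives
$$B^m/v\le C\Lambda. \tag{8}$$

Call a queried point a *hit* if it is in $\mathcal R$, and a *miss* otherwise. After stage $j$, let $K_j$ be the convex hull of all hits, and put
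$$O_j=\{x\in D:\operatorname{conv}(K_j\cup\{x\})\text{ contains no miss}\},\qquad U_j=O_j\setminus K_j .$$
Thus $K_j\subset\mathcal R\subset O_j$. If $K_j\neq\emptyset$, let $\hat a_j$ be its point of least norm. A level $\tau$ is *admissible* if
$$\tau\ge\psi(\hat a_j)+1\quad\text{and}\quad|O_j\cap L(\tau)|\le2|K_j\cap L(\tau)| .$$
Let $\tau_j$ be the least admissible level, or $\infty$ if there is none. The least level exists because the volumes are continuous in $\tau$. Finally, set
$$g_j=\min\{1,e^{\tau_j-\psi}\},\qquad W_j=\int_{U_j}g_j .$$

---

**Algorithm 1:** The $k$-stage scheme.

**Input:** Expected budgets $n_1,\dots,n_k$. Start with $K_0=\emptyset$, $U_0=O_0=D$, $\tau_0=\infty$ and $W_0=B^m$.

**Stage $j=1,\dots,k$:**

1. Query a Poisson process with intensity $\lambda_j=n_j\,g_{j-1}1_{U_{j-1}}/W_{j-1}$.
2. Update $K_j$, $O_j$, $\tau_j$ and $W_j$.

**Output:** The estimator (4) for stage $k$, with $K=K_{k-1}$ and $\lambda=\lambda_k$.

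---

The first stage is uniform sampling, as in HLZ. An admissible level stays admissible when data are added, so $\tau_j$, $U_j$ and $W_j$ are nonincreasing. Almost surely all hits are interior points of $\mathcal R$, so $W_j>0$.

### 3.1 Error from an Inexact Dominating Point

The following theorem needs neither the box nor any assumption on how $\hat a$ was obtained.

**Theorem 1 (Polynomial dependence on the dominating-point error)** *Let $\mathcal R\subset\mathbb R^m$ be closed and convex with nonempty interior, and let $Z$ be the unbiased estimator (4).*

*(i) Suppose $\lambda\ge\mu e^{-(\psi-\psi^*)}$ on $\mathcal R\setminus K$ for some $\mu>0$, and put $w=1/(\mu v)$. Then*
$$\operatorname{Var}(Z)/p^2\le C\min\{w,w^{1+\beta}\}.$$

*(ii) Let $\hat a$ be any point and $d=\|\hat a-a^*\|$. Take $K=\emptyset$ and $\lambda(x)\propto(1+\|x-\hat a\|)^{-(m+1)}$, with $\int\lambda=n$. Then*
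$$\operatorname{Var}Z\le Ce^{-\|a^*\|^2}\min\Big\{\frac{(1+d)^{m+1}}{n},\ \frac{(1+d)^{m+3}}{n^{1+\beta}}\Big\}.$$

*Proof.* (i) On $\mathcal R\setminus K$ we have $\phi^2/\lambda\le\phi(a^*)^2e^{-(\psi-\psi^*)}/\mu$. Lemma 1 therefore gives $\operatorname{Var}Z\le\phi(a^*)^2v/\mu=p^2w$. It also gives
$$\operatorname{Var}Z\le\frac{\phi(a^*)^2}{\mu}\sum_{i\ge1}e^{1-i}E|\mathcal R_i\setminus K'| .$$
Adding points inside $K$ does not change $K'$. We may thus assume that the intensity is at least $\mu e^{-i}$ throughout $\mathcal R_i$, and thin it to that constant. Lemma 2 and (3) give
$$E|\mathcal R_i\setminus K'|\le Ci^me^{\beta i}v^{1-\beta}\mu^{-\beta}.$$
The series converges because $\beta<1$, and so $\operatorname{Var}Z\le Cp^2w^{1+\beta}$.

(ii) For $x\in\mathcal R$,
$$(1+\|x-\hat a\|)^{m+1}\le(1+d)^{m+1}(1+\|x-a^*\|)^{m+1}\le C(1+d)^{m+1}e^{\psi(x)-\psi^*}.$$
Apply (i) with $\mu=cn(1+d)^{-(m+1)}$. Then use $p=\phi(a^*)v$, $v\le C$, and $(m+1)(1+\beta)=m+3$. ∎

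### 3.2 Efficiency of the Multi-stage Procedure

Let $\mathcal F_j$ be the history through stage $j$. The main step is to show that one stage shrinks $W_j$, even while the location of $a^*$ is poorly known.

**Lemma 3 (Progress in one stage)** *Let $\mathcal R\in\mathcal C(\alpha,B)$ and $w=W_{j-1}/(n_jv)$. Then*
$$E\big[(W_j/v)^2\,1\{\tau_j<\infty\}\mid\mathcal F_{j-1}\big]\le C(w+w^\beta)^2,\qquad P(\tau_j=\infty\mid\mathcal F_{j-1})\le Ce^{-c\alpha n_j}.$$

*Proof.* Condition on $\mathcal F_{j-1}$. Put $\mu=n_j/W_{j-1}=1/(wv)$ and $t_i=\tau_i-\psi^*$, so that $1\le t_j\le t_{j-1}$.

*Reduction to constant intensity.* Add fictitious points outside $U_{j-1}$, so that the stage has intensity $\mu g_{j-1}$ on all of $\mathbb R^m$. They change neither $K_j$ nor $O_j$. This is clear for points in $K_{j-1}$ or outside $D$. For a fictitious miss $z\in D\setminus O_{j-1}$, any convex set containing $K_j$ and $z$ already contains an earlier miss.

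Fix $t\ge1$, and write $L=L(\psi^*+t)$. On $L$ the intensity is at least
$$\mu_t=\mu\min\{1,e^{t_{j-1}-t}\}\ge\mu e^{-t}.$$
Thin the process on $L$ to intensity $\mu_t$, and extend it independently outside $L$. Apply Lemma 2 to $A=\mathcal R_t$, calling its event $\mathcal E_t$. We have
$$K_A\subset K_j\cap L,\qquad O_j\cap L\subset O_A . \tag{9}$$
The second inclusion holds because $\operatorname{conv}(K_A\cup\{x\})\subset L$ for $x\in L$, and points of $L\setminus A$ are misses.

*The new level.* Let $2\le t\le t_{j-1}$, so that $\mu_t=\mu$. Suppose that $\mathcal E_t$ occurs and that $\mathcal R_{t-1}$ contains a point of the process. Then $\psi^*+t$ is admissible, by (9). Since $V(t-1)\ge2^{-m}V(t)$ by (2), we obtain
$$P(t_j>t)\le Ce^{-c\mu V(t)}\qquad(t\ge2). \tag{10}$$
For $t>t_{j-1}$ this is trivial. Letting $t\to\infty$ proves the second assertion, because $\mu|\mathcal R|\ge\alpha n_j$.

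When $t_j<\infty$, apply (2) to $O_j$, which is star-shaped about $\hat a_j$. Admissibility gives
$$|O_j\cap L(\tau_j+s)|\le2(1+s)^mV(t_j)\qquad(s\ge0). \tag{11}$$
Integrating against $e^{-s}ds$ yields $W_j\le CV(t_j)$.

*The case $2<t_j<\infty$.* Put $Y=V(t_j)1\{2<t_j<\infty\}$. For $0\le y<|\mathcal R|$, let $t(y)$ be the least $t\ge2$ with $V(t)\ge y$. By continuity of $V$, the event $Y>y$ implies $t_j>t(y)$. Thus (10) gives $P(Y>y)\le Ce^{-c\mu y}$, and
$$\|W_j1\{2<t_j<\infty\}\|_2\le C\|Y\|_2\le C/\mu=Cvw .$$

*The case $t_j\le2$.* Here $W_j\le C\sum_{i\ge2}e^{-i}Y_i$, where $Y_i=|U_j\cap L(\psi^*+i)|$. By (9), Lemma 2 and (3),
$$\|Y_i1_{\mathcal E_i}\|_2\le CV(i)^{1-\beta}\mu_i^{-\beta}\le Ci^me^{\beta i}vw^\beta .$$
On $\{t_j\le2\}$, (11) and (3) give $Y_i\le Ci^mv$. Also,
$$P(\mathcal E_i^c)^{1/2}\le Ce^{-c\mu_iv}\le C(\mu_iv)^{-\beta}\le Ce^{\beta i}w^\beta .$$
Hence $\|Y_i1\{t_j\le2\}\|_2\le Ci^me^{\beta i}vw^\beta$. Summing over $i$ gives $\|W_j1\{t_j\le2\}\|_2\le Cvw^\beta$. ∎

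**Theorem 2 (Error after $k$ stages)** *Let $\mathcal R\in\mathcal C(\alpha,B)$, and run Algorithm 1 with $n_1=\dots=n_k=n\ge1$. Then $Z$ is unbiased. The event $G=\{\tau_1<\infty\}$ satisfies $P(G^c)\le Ce^{-c\alpha n}$, and with $w_k$ as in (1),*
$$E\big[(Z/p-1)^2;G\big]\le C_k\min\{w_k,w_k^{1+\beta}\}. \tag{12}$$
*If $n\ge C\alpha^{-1}\log(2/\alpha)$, the same bound holds for $\operatorname{Var}(Z)/p^2$. Both bounds also hold with $\Lambda$ replaced in (1) by $B^m/v$.*

*Proof.* We first allow unequal budgets. Put
$$\bar w_1=B^m/(n_1v),\qquad \bar w_{j+1}=\|1_GW_j\|_2/(n_{j+1}v).$$
The event $G$ belongs to $\mathcal F_1$ and implies $\tau_j<\infty$ for every $j\ge1$. Lemma 3 and Jensen's inequality give a constant $C_*=C_*(m)$ such that
$$\bar w_{j+1}\le C_*(\bar w_j+\bar w_j^\beta)/n_{j+1}. \tag{13}$$

Since $\tau_{k-1}\ge\psi^*$, we have $g_{k-1}\ge e^{-(\psi-\psi^*)}$ on $\mathcal R$. Also $\mathcal R\setminus K_{k-1}\subset U_{k-1}$. Conditionally on $\mathcal F_{k-1}$, Theorem 1(i) therefore applies with $\mu=n_k/W_{k-1}$. It shows that $Z$ is unbiased. As $1+\beta\le2$, Jensen's inequality gives
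$$E[(Z/p-1)^2;G]\le C\min\{\bar w_k,\bar w_k^{1+\beta}\}. \tag{14}$$
For equal budgets, (8) and (13) give $\bar w_k\le C_kw_k$. This proves (12). The bound on $P(G^c)$ is in Lemma 3.

To remove $G$, use $W_j\le W_{j-1}$ on $\{\tau_j=\infty\}$. This adds $Ce^{-c\alpha n}\|W_{j-1}\|_2$ to the bound for $\|W_j\|_2$. Under the stated condition, $e^{-c\alpha n}\le C/n$. So (13) and (14) hold with $1_G$ omitted and larger constants. Finally, $\Lambda$ entered only through (8). ∎

For $n\ge C/\alpha$, it follows that
$$P\big(|Z/p-1|\le C_k\min\{1,w_k\}^{(1+\beta)/2}\big)\ge9/10 . \tag{15}$$
When $w_k\le1$ this is Chebyshev's inequality on $G$. When $w_k>1$ it is Markov's inequality for $Z\ge0$.

### 3.3 Comparison with Mean Shifting

Every mean shift satisfies $\phi(x-\hat a)\le C$. By (3), its second moment is therefore at least $c\int_{\mathcal R_1}\phi^2\ge cp^2/v$. The average of $n$ replications thus has relative variance at least $(c/v-1)/n$, even if $\hat a=a^*$.

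By contrast, for $n\ge\Lambda$ the right side of (12) is
$$C_k\,\Lambda^{(1+\beta)\beta^{k-1}}\,n^{-\frac{m+3}{m-1}(1-\beta^k)} .$$
In the plane, the rates for one, two and three stages are $n^{-5/3}$, $n^{-25/9}$ and $n^{-95/27}$.

The gain also appears at the budget $n=\rho/\alpha$ considered by HLZ. Take a triangle of unit area and bounded diameter in $[0,B]^2$, at distance of order $B$ from the origin. Suppose $a^*$ is a vertex whose two edges make fixed acute angles with the vector $a^*$. Then $\alpha=B^{-2}$ and $v\asymp B^{-2}$. For large $B$ and $C\log B\le\rho\le B^2$, every mean shift has relative variance at least $c/\rho$. Two stages of Algorithm 1 have relative variance at most $C\rho^{-10/3}$.

Dropping the shape hypothesis of HLZ is also a real change. That hypothesis forces the area of $\{x\in\mathcal R:\|x\|^2-\|a^*\|^2\le y\}$ to be at least linear in small $y$. For $a^*\ne0$, this set lies in a rectangle of area $y^{3/2}/\|a^*\|$, so the hypothesis cannot hold as $y\downarrow0$.

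## 4 OPTIMALITY

A *$k$-stage procedure* makes $k$ batches of membership queries and then returns an estimate. Each batch may depend on internal randomness and on the answers from earlier batches. Bias is allowed.

### 4.1 A Fixed Number of Stages

**Theorem 3 (Matching lower bound)** *There is $\alpha_0=\alpha_0(m)>0$ with the following property. Let $k\ge1$, $B\ge1$, $\alpha\le\alpha_0$ and $n\ge1/\alpha$. Suppose a $k$-stage procedure makes at most $n$ expected queries per stage on every set in $\mathcal C(\alpha,B)$. Then, for some $\mathcal R\in\mathcal C(\alpha,B)$, its output satisfies*
$$P\big(|Z/p-1|\ge c_k\min\{1,w_k\}^{(1+\beta)/2}\big)\ge1/6 .$$

*Proof.* If $n^k<\Lambda$, increase $n$ to $\Lambda^{1/k}$. This leaves $\min\{1,w_k\}=1$ unchanged. We may thus let $J\le k$ be the least positive integer with $n^J\ge\Lambda$. Then $w_J=\Lambda/n^J\in[1/n,1]$, and $w_{j+1}=w_j^\beta/n$ for $j\ge J$.

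We construct a random set with nested hidden features. The first $J-1$ stages are spent locating its tip, and the remaining stages resolve successively finer bumps on that tip. We choose a small $\delta$ depending on $m,k$, and then $b\le1/100$ with $b^m\le\alpha_0\delta^k$. In this proof $C,c$ may depend on $m,k$, but not on $\delta,b$.

*Step 1: nested cones.* Use orthonormal coordinates $(y,z)\in\mathbb R^{m-1}\times\mathbb R$, with the $z$-axis along $(1,\dots,1)$. Let $x_c$ be the center of $D$, and put
$$\theta=(\alpha/\alpha_0)^{1/(m-1)},\qquad T(y,z)=\frac bB(\theta y,z),\qquad H=\frac{B^2}{8b},\qquad s_j^m=\alpha_0b^{-m}\Lambda\Big(\frac\delta n\Big)^j .$$
Then $s_0^m=B^m/\det T$. Since $\alpha n\ge1$, for small $\delta$ we have
$$s_1\le H/100,\qquad s_{j+1}\le s_j/2,\qquad s_{J-1}^m\ge nw_J\ge1 . \tag{16}$$

Let $\Gamma=\{z\ge2\|y\|\}$. Draw $q_0$ uniformly from $T^{-1}((B/8)\mathbb B)$. For $1\le j<J$, put $q_j=q_{j-1}+\xi_j$, where the $\xi_j$ are independent and uniform on $\Gamma\cap\{z\le s_j\}$. Given its predecessors, $q_j$ has density at most $Cs_j^{-m}$, for every $0\le j<J$. Also $\|q_i-q_{j-1}\|\le4s_j$ for $i\ge j$. Set
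$$q=q_{J-1},\qquad \Gamma_j=q_j+\{z\ge(2-j/k)\|y\|\}\quad(0\le j<J).$$

*Step 2: nested bumps.* Define $r_J^{m+1}=\delta w_J$ and $r_{j+1}^{m+1}=\delta r_j^2/n$. By induction, $r_k^{m+1}\ge\delta^kw_k$. The numbers $\kappa_j=(n/\delta)r_j^{m-1}$ satisfy
$$(r_j/r_{j+1})^{m+1}=\kappa_j,\qquad\kappa_{j+1}=\kappa_j^\beta,\qquad\kappa_J\ge\delta^{-\beta}.$$
So for small $\delta$, $r_J$ is small and $r_{j+1}\le r_j/2$ for $J\le j<k$.

Pack a fixed cube in $\{\|y\|\le1/2\}$ with disjoint half-open cubes of side $r_J$, called cells of depth $J$. For $J\le j<k$, pack the concentric half-size cube of each depth-$j$ cell with cells of side $r_{j+1}$, in the same pattern for all cells. The number of depth-$j$ cells is $M_j\ge cr_j^{-(m-1)}$. Give each cell $\nu$ an independent variable $\xi_\nu$, uniform on $[0,1]$ at depths below $k$ and uniform on $\{0,1\}$ at depth $k$.

Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,1/2)^{m-1}$ and equal to one on $[-1/4,1/4]^{m-1}$. Writing $y_\nu$ and $r_\nu$ for the center and side of $\nu$, put
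$$f_0(y)=1+\tfrac12\sqrt{1+\|y\|^2},\qquad f(y)=f_0(y)+\gamma\sum_\nu\xi_\nu r_\nu^2\,\chi\Big(\frac{y-y_\nu}{r_\nu}\Big).$$
At each point, at most one bump has nonzero Hessian. The function $f_0$ is uniformly convex on $\{\|y\|\le1/2\}$. Hence, for a small $\gamma=\gamma(m)$, $f$ is convex and $0\le f-f_0\le1/4$. Our random set is $\mathcal R=x_c+TQ$, where
$$Q=\Gamma_0\cap\dots\cap\Gamma_{J-1}\cap\big(q+\{z\ge f(y)\}\big)\cap\big(q_0+\{z\le H\}\big).$$

*Step 3: volume and probability.* By (16) and $H\ge12$,
$$q_0+\{H/2+2\|y\|\le z\le H\}\subset Q\subset q_0+\{2\|y\|\le z\le H\}.$$
The right inclusion gives $\mathcal R\subset D$. The left inclusion gives $|\mathcal R|\ge c(m)(\alpha/\alpha_0)B^m$. Thus $\mathcal R\in\mathcal C(\alpha,B)$ for a suitable $\alpha_0(m)\le1/8$.

Put $\tilde x=x_c+Tq$, so that $\|\tilde x-x_c\|\le B/4$. For $z\ge\|y\|$,
$$\psi(\tilde x+T(y,z))-\psi(\tilde x)\ge\tilde x\cdot T(y,z)\ge\big(\sqrt m/2-\sqrt2/4\big)bz\ge bz/3 .$$
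Since $Q\subset q+\{z\ge\|y\|\}$, integration gives
$$p\le Cb^{-m}\phi(\tilde x)\det T . \tag{17}$$

All bumps lie in the window $q+\{\|y\|\le1/2,\ 3/2\le z\le2\}$. This window is contained in $q+\Gamma$, hence in every $\Gamma_j$, and it lies below the top of $Q$. On its image, $\phi\ge c\phi(\tilde x)$. Switching on a depth-$k$ bump $\nu$ therefore removes Gaussian mass
$$e_\nu\ge cr_k^{m+1}\phi(\tilde x)\det T . \tag{18}$$
The removed regions are disjoint, and $e_\nu$ does not depend on any depth-$k$ variable.

*Step 4: zones.* Arrange the variables in a tree. The root carries $q_0$. For $1\le j<J$ there is one node of depth $j$, carrying $\xi_j$, and we put $M_j=1$. The cells form the remaining depths. We work in the coordinates of $Q$. Each nonroot node receives a *zone*, determined by its proper ancestors. The variables in its subtree can affect $Q$ only inside that zone.

For depth $j<J$, the zone is a ball of radius $Cs_j$ about $q_{j-1}$. To check this, note that $s_j\ge1$. Each $\Gamma_i$ with $i\ge j$, and also the translated epigraph of $f$, therefore contains $q_{j-1}+\{z\ge Cs_j+(2-j/k)\|y\|\}$. The part of $\Gamma_{j-1}$ outside this set lies within distance $Cs_j$ of $q_{j-1}$, after enlarging $C$.

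For a cell $\nu$, let $f_\nu$ be $f_0$ plus the bumps of its proper ancestors. Its zone is
$$q+\{(y,z):y\in\nu,\ f_\nu(y)\le z<f_\nu(y)+2\gamma r_\nu^2\}.$$
Zones of the same depth are disjoint.

Fix a point and all variables of depth less than $j-1$. Over the variables of depth $j-1$, the probability that the point falls in a depth-$j$ zone is at most
$$\pi_j=\begin{cases}Cs_j^m/s_{j-1}^m,&j<J,\\ Cr_J^2/s_{J-1}^m,&j=J,\\ 2r_j^2/r_{j-1}^2,&j>J.\end{cases}$$
The first two cases follow from the density bound for $q_{j-1}$. In the third, the $y$-coordinate selects at most one cell. Its zone is shifted vertically by $\gamma r_{j-1}^2$ times the uniform variable of its parent. By (16) and the definitions, in all cases
$$n\pi_j/M_j\le C\delta . \tag{19}$$

*Step 5: what remains hidden.* Condition on the procedure's internal randomness, and call the root *alive*. After the stage-$j$ queries have been chosen, reveal the variables of all alive nodes of depth $j-1$. This determines the zones of their children. A child is *killed* if its zone contains a stage-$j$ query, and is alive otherwise. Reveal all variables in the subtree of each killed child.

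The revealed variables determine all stage-$j$ answers, because these queries avoid the zones of the alive depth-$j$ nodes. Every decision to reveal a variable depends only on values already revealed. By induction, the unrevealed variables remain independent with their original laws. In particular, the stage-$j$ queries are chosen before the variables of the alive depth-$(j-1)$ nodes are seen.

Averaging over the internal randomness as well, stage $j$ thus kills at most $n\pi_j$ nodes in expectation. Each of them accounts for a fraction $1/M_j$ of the leaves. By (19), the expected fraction of leaves lost in all stages is at most $Ck\delta\le1/18$, for small $\delta$. With probability at least $8/9$, at least half of the leaves are alive at the end.

Given everything revealed, $Z$ is fixed, and
$$Y=Z-p=\text{constant}+\sum_{\nu\text{ an alive leaf}}e_\nu(\xi_\nu-1/2).$$
Expanding gives $EY^4\le3(EY^2)^2$. The Paley–Zygmund inequality yields $P(Y^2\ge EY^2/4)\ge3/16$. When half of the leaves are alive, (17) and (18) show that on this event
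$$|Z-p|/p\ge cb^m\sqrt{M_k}\,r_k^{m+1}\ge cb^mr_k^{(m+3)/2}\ge c_kw_k^{(1+\beta)/2}. \tag{20}$$
The overall probability is at least $(8/9)(3/16)=1/6$. Some realization of $\mathcal R$ attains this average. ∎

Theorem 3 matches (15). It also gives a matching lower bound on the relative mean squared error when $w_k\le1$ and $n\ge C\alpha^{-1}\log(2/\alpha)$.

### 4.2 An Unrestricted Number of Stages

Let $N(\varepsilon,\alpha,B)$ be the infimum of the worst-case expected number of queries, over all procedures satisfying $P(|Z/p-1|\le\varepsilon)\ge9/10$ on every set in $\mathcal C(\alpha,B)$.

**Theorem 4 (Optimal total cost)** *For $B\ge1$, $\alpha\le\alpha_0$ and $0<\varepsilon\le1/5$,*
$$N(\varepsilon,\alpha,B)\asymp\frac1\alpha+\log B+\varepsilon^{-2(m-1)/(m+3)},$$
*with constants depending only on $m$. Algorithm 1 attains this order with suitable budgets.*

*Proof.* *Upper bound.* Take $n_1=C/\alpha$, large enough that $P(G^c)\le1/20$ and $\bar w_1\le\Lambda$. Follow it with $\lceil\log_2\Lambda\rceil$ stages of budget $4C_*$. By (13), each replaces $\bar w$ by at most $\max\{\bar w,1\}/2$. At their end, $\bar w\le1$.

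Now use budgets $4C_*2^{(1-\beta)i}$ for $i=1,\dots,I$. By (13) and induction, the $i$th of these stages has $\bar w\le2^{-i}$. Choose the least $I\ge1$ for which this makes the right side of (14) at most $\varepsilon^2/20$. Chebyshev's inequality gives the required confidence. The total budget is at most
$$C\big(1/\alpha+\log\Lambda+\varepsilon^{-2(1-\beta)/(1+\beta)}\big),$$
which has the stated order.

*Lower bound.* Consider a successful procedure with expected cost at most $N$. Stopping it after $20N$ queries leaves a failure probability of at most $3/20$.

First, place $M=\lfloor1/(4\alpha)\rfloor$ disjoint closed slabs of volume $2\alpha B^m$ in $D$. When all answers are negative, some slab is queried with probability at most $20N/M$. This slab and its less probable half both belong to $\mathcal C(\alpha,B)$, and no estimate is accurate for both. Hence $1-20N/M\le3/10$, so $N\ge c/\alpha$.

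Second, consider the sets $D\cap\{x_1\ge i\}$ for integers $0\le i\le B/2$. Successive probabilities differ by a factor of at least $e^{1/2}$, so no estimate is accurate for two of them. For fixed internal randomness, the stopped procedure has at most $2^{20N}$ outputs. Thus $2^{20N}\ge(17/20)(\lfloor B/2\rfloor+1)$.

Third, use the sets from the proof of Theorem 3 with $k=J=1$, $q_0=0$ and $b=1/100$. Choose the cell side $r=c(N+1)^{-1/(m-1)}$ so that there are at least $18N$ cells. Run the original procedure, revealing a cell's variable whenever a query enters its zone. The zones are disjoint, so with probability at least $8/9$, half of the variables remain hidden. These are still independent fair bits. As in (20), the relative error is at least $cr^{(m+3)/2}$ with probability at least $1/6$. Hence $N+1\ge c\varepsilon^{-2(m-1)/(m+3)}$.

The first bound absorbs the additive constants in the other two. ∎

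The analysis of Algorithm 1 uses the Gaussian form of $\psi$ only in (8). Otherwise it needs only that $\psi$ is finite and convex. The upper bounds therefore hold for any positive log-concave density, with $\Lambda$ replaced by $B^m/v$. Taking $\psi$ constant estimates $|\mathcal R|$ with $O(1/\alpha+\varepsilon^{-2(m-1)/(m+3)})$ queries. After the rounding step of Cornelissen, Apers, and Gribling (2025), whose cost does not involve $\varepsilon$, $\alpha$ is a constant. This removes the logarithmic factors in $1/\varepsilon$ from their randomized bound.

## 5 CONCLUSION

In fixed dimension, an inexact dominating point of a convex set need only cost a polynomial factor in variance. For the black-box model of HLZ, recursion (1) describes the optimal relative error for each fixed number of stages, in the range covered by Theorems 2 and 3. The results count membership queries only. Computing the hulls, levels and integrals in Algorithm 1 may be expensive, and we have not tested the method numerically. Efficient implementation, growing dimension and nonconvex sets remain open.
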